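# Synthetic Graphs for All-Pairs Shortest Paths under Vertex-Level and $\ell_\infty$ Weight Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study synthetic graphs that preserve all shortest paths of a simple $n$-vertex graph, directed or undirected, whose topology is public and whose nonnegative weights are private. Aamand, Pagh and Retschmeier achieve additive error $O(n/\varepsilon)$ with probability $1-\exp(-\Omega(n))$ under $\varepsilon$-differential privacy for $\ell_1$ neighbors. If all weights at one vertex may change by one, their privacy parameter grows to $\Theta(n\varepsilon)$ on dense graphs.

We give an algorithm that keeps their guarantees, up to the constant in the error, and whose privacy parameter for such changes is only $O(\varepsilon\log^3 n)$. It runs in expected polynomial time and reweights the original edges. Its error bound covers both the distances and the true weights of the resulting shortest paths. Hence error $O(n\log^3 n/\varepsilon)$ suffices for pure vertex-level weight privacy. For $\varepsilon\le1$, error $\Omega(n/\varepsilon)$ is necessary, even for distances alone.

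We also treat $\ell_\infty$ neighbors, where every weight may change by one. For $\varepsilon\le 1$ and $e^{-n}\le\delta\le e^{-8}\varepsilon^2$, we show that the optimal worst-case error of an $(\varepsilon,\delta)$-private synthetic graph preserving both paths and distances is $\Theta(n^{3/2}\sqrt{\log(1/\delta)}/\varepsilon)$.

**Keywords and phrases** differential privacy, shortest paths, synthetic graphs

## 1 Introduction

A private synthetic graph lets anyone compute routes between any two vertices without further access to the data. We work in Sealfon's model [20], in which a simple graph $G=(V,E)$ with $n\ge2$ vertices is public and the weights $w\in\mathbb R_{\ge0}^E$ are private. A synthetic graph is a new weight vector $\tilde w$ on the same edges. Its *error* $\operatorname{err}(\tilde w,w)$ is the least $\alpha$ such that, whenever $t$ is reachable from $s$,

$$|d_{\tilde w}(s,t)-d_w(s,t)|\le\alpha\qquad\text{and}\qquad w(P)\le d_w(s,t)+\alpha\ \text{ for every $\tilde w$-shortest $s$–$t$ path }P .$$

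What the release protects depends on the neighboring relation. The $\ell_1$ relation allows one unit of change in total, and the $\ell_\infty$ relation allows one unit on every edge. Between them lies the *vertex relation* (Definition 4), which allows one unit on every edge at a vertex. It is the natural choice when a vertex is a person or an organization whose data affects all of its connections. The topology remains public.

Aamand, Pagh and Retschmeier [1, Theorem 1] add Laplace noise to each weight and truncate at zero. They prove that this is $\varepsilon$-DP for $\ell_1$ neighbors and preserves all distances within $5n/\varepsilon$ with probability $1-\exp(-\Omega(n))$. On dense graphs the noise must be multiplied by $\Theta(n)$ for the vertex relation and by $\Theta(n^2)$ for the $\ell_\infty$ relation. They ask whether shortest paths under $\ell_\infty$ admit efficient algorithms, and whether approximate privacy allows the $\sqrt n$ saving known for spanning trees.

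Recent algorithms release a *table of distances* with sublinear error for $\ell_1$ or single-edge neighbors [13, 22]. A table does not supply routes, and for routes linear error is unavoidable [20]. For a synthetic graph that supplies routes, the room for improvement is therefore in the privacy guarantee.

**Question:** Can a synthetic graph with linear error protect much more than one unit of weight? Must its noise grow with the density of the graph?

### 1.1 Our contributions

We show that density costs at most polylogarithmic factors. Our algorithm also adds Laplace noise to every edge, but it first chooses a noise scale for each edge privately. All upper bounds hold for directed and undirected graphs with arbitrary nonnegative weights. Running times assume exact real arithmetic and sampling. Table 1 gives an overview.

**Stronger privacy at the same error.** Our main result is the following.

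▶ **Theorem 1 (Upper bound).** *There are an absolute constant $C$ and an algorithm running in expected polynomial time that, given $G$, $w$ and $\varepsilon>0$, releases $\tilde w\in\mathbb R_{>0}^E$ with $\operatorname{err}(\tilde w,w)\le Cn/\varepsilon$ with probability at least $1-e^{-n}$. The algorithm is simultaneously*

1. *$\varepsilon$-DP under the $\ell_1$ relation;*
2. *$C\varepsilon\ln^3 n$-DP under the vertex relation;*
3. *$(\eta,\delta)$-DP under the vertex relation with $\eta=C\varepsilon(\ln\ln(1/\delta))^5$, for every $0<\delta\le1/16$ such that $\eta\le1$.*

The error bound and item 1 recover Theorem 1 of [1], with a larger constant and a slower algorithm. Item 2 replaces the factor $\Theta(n)$ lost by that algorithm with $O(\log^3n)$. In item 3 the loss does not depend on $n$.

| Relation | Privacy | Uniform noise | This paper | Lower bound |
|---|---|---|---|---|
| vertex | $\varepsilon$-DP | $\tilde O(n^2)$ | $O(n\log^3n)$ | $\Omega(n)$, Theorem 3 |
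| vertex | $(\varepsilon,\delta)$-DP | $\tilde O(n^{3/2})$ | $O(n(\log\log(1/\delta))^5)$ | $\Omega(n)$ [20] |
| $\ell_\infty$ | $\varepsilon$-DP | $\tilde O(n^3)$ | $O(n^2\log^3n)$ | $\Omega(n^2)$, Theorem 3 |
| $\ell_\infty$ | $(\varepsilon,\delta)$-DP | $\tilde O(n^2)$ | $O(n^{3/2}\sqrt{\log(1/\delta)})$ | $\Omega(n^{3/2}\sqrt{\log(1/\delta)})$, Theorem 3 |

■ **Table 1** Worst-case error of a synthetic graph for $\varepsilon\le1$, with the factor $1/\varepsilon$ left out. "Uniform noise" is the method of [1, 20], calibrated to each relation, and $\tilde O$ hides logarithms of $n$ and $1/\delta$. The second row assumes $\delta\le1/16$, and its lower bound is for small constant $\varepsilon,\delta$. The last row assumes $e^{-n}\le\delta\le e^{-8}\varepsilon^2$.

The idea is that the shortest paths among $q$ vertices, called *hubs*, form a subgraph of degree at most $2q$. Its edges can be measured with noise of scale about $q/\varepsilon$. If the hubs are random, a shortest path meets one within about $n/q$ steps. Using $q=1,2,4,\dots$, every path thus splits into pieces that each accumulate error about $n/\varepsilon$.

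The difficulty is that these subgraphs depend on the private weights. We compute each of them from a hidden noisy copy of the graph, with noise on both edges and vertices. Raising an unselected edge never changes the selection, and we use this to charge privacy only for the selected edges.

**Tight bounds for the $\ell_\infty$ relation.** The same construction gives the $\sqrt n$ saving asked for in [1], efficiently and for all pairs at once.

▶ **Theorem 2.** *Let $0<\varepsilon\le1$. Under the $\ell_\infty$ relation, a synthetic graph can be released in expected polynomial time*

1. *under $(\varepsilon,\delta)$-DP, for $e^{-n}\le\delta\le1/16$, with error $O(n^{3/2}\sqrt{\log(1/\delta)}/\varepsilon)$ with probability at least $1-e^{-\sqrt n}$;*
2. *under $\varepsilon$-DP with error $O(n^2\log^3n/\varepsilon)$ with probability at least $1-e^{-n}$.*

**Additional results.** Standard packing and tracing arguments show that little slack remains.

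▶ **Theorem 3 (Lower bounds).** *Let $n$ be sufficiently large and $0<\varepsilon\le1$. Consider mechanisms that have error at most $\alpha$ with probability at least $1/2$ on every input.*

1. *On the $n$-vertex star, releasing all distances with $\varepsilon$-DP under the vertex relation requires $\alpha=\Omega(n/\varepsilon)$.*
2. *There is an $n$-vertex graph with a pair $s,t$ such that, for $0\le\delta\le e^{-8}\varepsilon$, releasing an $s$–$t$ path of weight at most $d_w(s,t)+\alpha$ with $(\varepsilon,\delta)$-DP under the $\ell_\infty$ relation requires*
$$\alpha=\Omega\Big(n^{3/2}\sqrt{\min\{n,\ln(\varepsilon/\delta)\}}\big/\varepsilon\Big).$$

**Organization.** Section 2 lists open problems. Appendix A fixes notation and Appendix B contains all proofs. The final section discusses earlier work and the origin of our tools.

## 2 Conclusion and Open Problems

Privately chosen noise scales let a synthetic graph protect all weights at a vertex at nearly the error needed to protect a single weight. Under the $\ell_\infty$ relation and approximate privacy, in the parameter range of Table 1, routes for all pairs cost only a constant factor more than one route in the worst case.

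We do not know whether the factor $\log^3n$ is needed under pure privacy. One logarithm comes from composing the levels, one from adding their errors, and one from the margin added to each edge. We also do not improve the bounds of [13, 22] for distance tables under $\ell_1$ or single-edge neighbors, which concern a weaker output and a weaker privacy notion.

## A Preliminaries

Let $A$ be the set of arcs of $G$. An undirected edge gives two opposite arcs of the same weight. Paths are simple, $|P|$ is the number of arcs of $P$, and $x_+=\max\{x,0\}$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Canonical paths.** Number the arcs $1,2,\dots$. Given lengths $\ell\ge0$, assign to the $i$-th arc $e$ the pair $\hat\ell_e=(\ell_e,2^i)$. Add pairs coordinatewise and compare them lexicographically. Every pair is positive, so a minimum $s$–$t$ walk is a path. The second coordinate makes it unique. We call it the *canonical* $s$–$t$ path. It is $\ell$-shortest, and all its subpaths are canonical.

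**Differential privacy.**

▶ **Definition 4 (Neighboring weights).** *Let $z=w'-w$. The vectors $w,w'$ are $\ell_1$ neighbors if $\|z\|_1\le1$, and $\ell_\infty$ neighbors if $\|z\|_\infty\le1$. They are vertex neighbors if some $r\in\mathbb R^V_{\ge0}$ with $\sum_v r_v\le1$ satisfies $|z_{uv}|\le r_u+r_v$ for every edge $uv$.*

Taking $r_v=1$ lets every edge at $v$ change by one. All $\ell_1$ neighbors are vertex neighbors, since each $|z_e|$ can be charged to an endpoint of $e$. Between vertex neighbors the weight of a path changes by at most $2$.

Two random variables are *$(\eta,\delta)$-close* if the probability of any event under either is at most $e^\eta$ times its probability under the other, plus $\delta$. A mechanism is $(\eta,\delta)$-DP if its outputs on neighbors are $(\eta,\delta)$-close, and $\eta$-DP if $\delta=0$. We use post-processing, basic adaptive composition and group privacy [10].

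**Noise.** The logistic distribution of scale $b$ has density $e^{-|x|/b}/\big(b(1+e^{-|x|/b})^2\big)$. The logarithm of this density is $(1/b)$-Lipschitz. A logistic variable $X$ can be written as $b\ln U-b\ln U'$, where $U,U'$ are independent exponentials of mean one. Bounding the density by $e^{-|x|/b}/b$ and then applying Jensen's inequality gives

$$\mathbb E\,e^{|X|/(2b)}\le4,\qquad \mathbb E\,e^{|X|/(4b)}\le2. \tag{1}$$

▶ **Fact 5 (Laplace noise).** *Add independent $\mathrm{Lap}(b)$ noise to the coordinates of two vectors that differ by $z$. The results are $(\|z\|_1/b,0)$-close. If $\|z\|_2^2\le N$, $0<\delta\le1/e$ and $\eta:=6\sqrt{N\ln(1/\delta)}/b\le1$, they are also $(\eta,\delta)$-close.*

Indeed, the privacy loss is a sum of independent terms of magnitude at most $|z_e|/b$ and mean at most $z_e^2/(2b^2)$. By Hoeffding's inequality it exceeds $N/(2b^2)+\sqrt{2N\ln(1/\delta)}/b\le\eta$ with probability at most $\delta$.

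▶ **Fact 6 (Net theorem [14]).** *There is a constant $c$ with the following property. For a family of subsets of an $n$-element set with VC dimension at most $4$, a sample of $N$ independent uniform elements meets every member of size at least $cn\ln(2N/\beta)/N$ with probability at least $1-\beta$.*

## B Results

Appendix B.1 selects a subgraph for one set of hubs. Appendix B.2 combines these subgraphs and proves Theorem 1. Appendix B.3 treats the $\ell_\infty$ relation.

**Shifting Lemma.** We begin with a general observation. For a scale $b$, define noisy arc weights

$$x_{uv}=w_{uv}+X_{uv}+Y_u+Y_v, \tag{2}$$

where the $X_{uv}$ are logistic of scale $b$, the $Y_v$ are exponential of mean $b$, and all are independent. In particular, opposite arcs receive independent $X$. A measurable rule $\mathcal H:\mathbb R^A\to2^A$ is *stable* if $\mathcal H(x')=\mathcal H(x)$ whenever $x'=x$ on $\mathcal H(x)$ and $x'\ge x$ elsewhere.

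▶ **Lemma 7.** *Suppose $\mathcal H$ is stable and each of its outputs has at most $\Delta$ arcs incident to any vertex. Then releasing $\mathcal H(x)$ is $(2\Delta+1)/b$-DP under the vertex relation.*

**Proof.** Fix an output $H$ and vertex neighbors $w$ and $w'=w+z$, with $r$ as in Definition 4. Put $c_{uv}=z_{uv}+r_u+r_v$ on $H$ and $c_{uv}=0$ elsewhere. Then $0\le c_{uv}\le2(r_u+r_v)$, so $\|c\|_1\le2\Delta$.

Suppose the noise $(X,Y)$ produces $H$ on input $w$. On input $w'$, the noise $(X-c,Y+r)$ gives the same noisy weights on $H$. On every other arc the noisy weight increases by $z_{uv}+r_u+r_v\ge0$. By stability the output is again $H$.

This change of noise is a fixed translation, and it lowers the density by a factor of at most $e^{(\|c\|_1+\|r\|_1)/b}$. Hence $\Pr_w[H]\le e^{(2\Delta+1)/b}\Pr_{w'}[H]$. ◀

### B.1 Private Selection of a Sparse Subgraph

■ **Algorithm 1** $\mathrm{Select}(w,T,q,b)$, for hubs $T\subseteq V$ with $|T|\le q\le n$

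1. Draw $x$ as in (2) and set $\lambda=8b\ln(16q)$.
2. Give each arc $e$ the length $\ell_e=(x_e)_++\lambda$.
3. Return the union $H$ of all canonical paths for $\ell$ with both endpoints in $T$.

The values $x$ and $\ell$ are not released.

▶ **Lemma 8 (Pure privacy).** *In $H$, every vertex has at most $q$ incoming and at most $q$ outgoing arcs. For fixed $T$, Algorithm 1 is $(2/b)$-DP under the $\ell_1$ relation and $(4q+1)/b$-DP under the vertex relation.*

**Proof.** A canonical path starting at $s$ can enter $v$ only by the last arc of the canonical $s$–$v$ path. So each hub contributes at most one incoming arc at $v$. The argument for outgoing arcs is symmetric.

Raising $x$ outside $H$ leaves the selected paths' lengths unchanged and shortens no other path. The rule is therefore stable, and Lemma 7 applies with $\Delta=2q$.

For $\ell_1$ neighbors the arc weights differ by at most $2$ in total. Since the logistic log-density is $(1/b)$-Lipschitz, even releasing $x$ would be $(2/b)$-DP. ◀

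Under approximate privacy the cost grows only with the square root of the number of selected arcs. In the next lemma the input may be any real vector on the arcs.

▶ **Lemma 9 (Approximate privacy).** *Let $a,a'\in\mathbb R^A$ and $r\in[0,1]^V$. Suppose that $|a'_{uv}-a_{uv}|\le r_v$ for all arcs $(u,v)$, or that $|a'_{uv}-a_{uv}|\le r_u$ for all arcs $(u,v)$. Let $0<\delta\le1/e$ and*

$$N\ge\max\Big\{q\sum_vr_v^2,\ \ln(1/\delta)\Big\},\qquad \eta:=6\sqrt{N\ln(1/\delta)}/b\le1 .$$

*Then the outputs of Algorithm 1 on $a$ and $a'$ are $(\eta,\delta)$-close.*

**Proof.** Reversing all arcs exchanges the two cases, so assume the first. Write $X_e=b\ln U_e-b\ln U'_e$ and condition on $U'$ and $Y$. On input $a$, the variables $\xi_e=e^{x_e/b}$ are then independent exponentials with some rates $\mu_e$. On input $a'$ the rates are $m_e\mu_e$, where $|\ln m_{uv}|\le r_v/b$.

Let $F$ be the union of all canonical paths that start in $T$. Every vertex has at most $q$ incoming arcs in $F$. The *transcript* $(F,\xi|_F)$ determines $H$, so it suffices to show that the transcripts are close.

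*The law of the transcript.* Fix a transcript that can occur. For $s\in T$ let $D_s$ be the lexicographic distance from $s$ inside $F$. We claim that a vector extending $\xi|_F$ produces this transcript if and only if

$$D_s(u)+\hat\ell_{uv}>D_s(v)\quad\text{for all }(u,v)\notin F\text{ and all }s\in T\text{ that reach }u. \tag{3}$$

Suppose (3) holds. Arcs of $F$ satisfy the weak form of the same inequality. Summing along a path shows that any $s$–$v$ path using an arc outside $F$ is longer than $D_s(v)$. So the canonical paths from $T$ are those inside $F$, and their union is $F$ because the transcript can occur.

Conversely, suppose the vector produces the transcript. Then $D_s$ is the distance in the whole graph, which gives the weak form of (3). Equality would put $(u,v)$ on the canonical $s$–$v$ path, and hence in $F$. This proves the claim.

Condition (3) constrains each arc separately and monotonically. Up to a null set it reads $\xi_e>\tau_e$ for $e\notin F$, with thresholds $\tau_e\in[0,\infty)$ that depend only on the transcript. Put $\tau_e=\xi_e$ for $e\in F$. The transcript then has density $\prod_{e\in F}\mu_e\cdot\exp(-\sum_{e\in A}\mu_e\tau_e)$. For *any* positive vector $m$, the likelihood ratio of the rates $(m_e\mu_e)$ to the rates $(\mu_e)$ is therefore

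$$R_m=\prod_{e\in F}m_e\cdot\exp\Big(-\sum_{e\in A}(m_e-1)\mu_e\tau_e\Big),\qquad\text{and}\qquad\mathbb E_aR_m=1 .$$

*A moment bound.* Let $p=1+2\ln(1/\delta)/\eta\le3\ln(1/\delta)/\eta$ and $y_e=\ln m_e$. The assumptions give $p|y_e|\le p/b\le1/2$ and $p^2N/b^2\le\ln(1/\delta)/4$. Define $m'_e=1+p(m_e-1)$. Then

$$m'_e\ge1+py_e\ge e^{py_e-p^2y_e^2}>0 .$$

The exponential factors of $R_m^p$ and $R_{m'}$ are equal, so

$$R_m^p=R_{m'}\prod_{e\in F}\frac{m_e^p}{m'_e}\le R_{m'}\exp\Big(p^2\sum_{e\in F}y_e^2\Big)\le R_{m'}\,e^{p^2N/b^2}.$$

Thus $\mathbb E_aR_m^p\le\delta^{-1/4}$. By Markov's inequality,

$$\Pr_{a'}[R_m>e^\eta]\le e^{-(p-1)\eta}\,\mathbb E_aR_m^p\le\delta^{7/4}\le\delta .$$

This gives one direction of closeness. Exchanging $a$ and $a'$ gives the other. ◀

We turn to accuracy. A union bound over all paths would cost $\log n$ per arc. The next lemma reduces this to $\log(16q)$, using the fact that a shortest path has no cheap chord.

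▶ **Lemma 10 (Noise on shortest paths).** *With probability at least $1-1/(32q)$, every $\ell$-shortest path $P$ satisfies*

$$\sum_{e\in P}|X_e|\le\lambda|P|/2+2\lambda n/q .$$

**Proof.** Condition on $Y$ and put $a_{uv}=w_{uv}+Y_u+Y_v$. Consider any path $P=(v_0,\dots,v_k)$, with arcs $e_i=(v_i,v_{i+1})$. Sort the out-neighbors $u$ of $v_i$ that lie in $\{v_{i+1},\dots,v_k\}$ by increasing $a_{v_iu}$, breaking ties by a fixed order on $V$. Let $\rho_i$ be the rank of $v_{i+1}$ in this list. The path can be recovered, one vertex at a time, from $v_0$, the set $\{v_1,\dots,v_k\}$ and the ranks $\rho_0,\dots,\rho_{k-1}$.

Suppose $\rho_i>1$. Among the first $\rho_i$ vertices of the list, let $v_l$ be the last on $P$, and put $f_i=(v_i,v_l)$. Then $l\ge i+\rho_i$ and $a_{f_i}\le a_{e_i}$. Every arc has length at least $\lambda$, so if $P$ is $\ell$-shortest,

$$\lambda(\rho_i-1)\le\ell_{f_i}-\ell_{e_i}\le|X_{f_i}|+|X_{e_i}| .$$

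As $\lambda\ge4b$, it follows that

$$\mathbf 1[P\text{ is shortest}]\le\prod_{i:\rho_i>1}\exp\Big(\frac{|X_{e_i}|+|X_{f_i}|}{4b}-(\rho_i-1)\Big).$$

The arcs $e_i$ and $f_i$ are all distinct and do not depend on $X$. By (1),

$$\mathbb E\Big[\mathbf 1[P\text{ is shortest}]\;e^{\sum_{e\in P}|X_e|/(4b)}\Big]\le8^k\prod_ie^{-(\rho_i-1)} .$$

The sum of the right side over all rank sequences is at most $16^k$. Hence

$$\mathbb E\sum_{P\text{ shortest}}(16q)^{-|P|}\,e^{\sum_{e\in P}|X_e|/(4b)}\le n\sum_k\binom nkq^{-k}\le ne^{n/q}.$$

With probability at least $1-1/(32q)$, the sum is at most $32qn\,e^{n/q}$, and so is each of its terms. Taking logarithms,

$$\sum_{e\in P}|X_e|\le\lambda|P|/2+4b\big(n/q+\ln(32qn)\big).$$

Finally $\ln(32qn)\le2\ln(16q)+n/q$, so the last term is at most $8bn/q+\lambda\le2\lambda n/q$. ◀

▶ **Lemma 11 (Replacement paths).** *With probability at least $1-1/(16q)$ the following holds. For every canonical path $Q$ for $w$ between two distinct hubs, $H$ contains a path $P$ with the same endpoints such that*

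$$w(P)+2\lambda|P|\le w(Q)+12\lambda\,(|Q|+n/q). \tag{4}$$

**Proof.** Let $N_Q=\sum_{e\in Q}|X_e|+2\sum_{v\in Q}Y_v$. By (1) and $\mathbb Ee^{Y_v/(2b)}=2$, we have $\mathbb Ee^{N_Q/(4b)}\le2\cdot4^{|Q|}$. There are at most $q^2$ paths $Q$. With probability at least $1-1/(32q)$, all of them satisfy

$$N_Q\le4b\ln\big(64q^3\,4^{|Q|}\big)\le2\lambda|Q|,$$

and hence $\ell(Q)\le w(Q)+3\lambda|Q|$.

Let $P\subseteq H$ be the canonical path for $\ell$ with the endpoints of $Q$. We have $\ell_e\ge w_e-|X_e|+\lambda$, so the event of Lemma 10 gives $\ell(P)\ge w(P)+\lambda|P|/2-2\lambda n/q$. Since $\ell(P)\le\ell(Q)$,

$$\big(w(P)-w(Q)\big)+\lambda|P|/2\le3\lambda(|Q|+n/q).$$

Multiply by four and use $w(P)-w(Q)\ge0$. ◀

### B.2 Private All-Pairs Shortest Paths

Let $L=\lceil\log_2n\rceil$. Given a base scale $b$, define for $0\le j\le L$

$$q_j=2^j,\qquad b_j=\frac{b\,q_j}{\min\{(j+6)^4,\,L^2\}},\qquad\lambda_j=8b_j\ln(16q_j).$$

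Since $(7/6)^4<2$, both $b_j$ and $\lambda_j$ increase with $j$.

■ **Algorithm 2**1. Draw $u_1,u_2,\dots$ independently and uniformly from $V$. Put $T_j=\{u_1,\dots,u_{q_j}\}$ for $j<L$, and $T_L=V$.
2. For $j<L$, let $H_j$ be the set of edges underlying $\mathrm{Select}(w,T_j,q_j,b_j)$, using fresh noise each time. Put $H_L=E$.
3. Give each edge the level $j(e)=\min\{j:e\in H_j\}$.
4. Draw independent $Z_e\sim\mathrm{Lap}(b_{j(e)})$ and return $\tilde w_e=(w_e+Z_e)_++\lambda_{j(e)}$.

Each $H_j$ has at most $nq_j$ edges, and at most $2q_j$ at any vertex. For $j<L$ this is Lemma 8. For $j=L$ it holds because $G$ is simple.

We first show that Algorithm 2 is accurate with constant probability. We then bound its privacy loss and amplify the success probability.

**Splitting a path.** Let $Q$ be a canonical path for $w$, and let $j_0$ be the least $j$ such that $T_j$ meets $Q$. For each $j\ge j_0$, cut $Q$ at its first and at its last vertex in $T_j$. The sets $T_j$ are nested, so this produces:

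- one middle piece of level $j_0$, between the first and last vertices in $T_{j_0}$;
- two pieces of each level $j>j_0$, one from the first vertex in $T_j$ to the first vertex in $T_{j-1}$, and the corresponding one at the other end.

Empty pieces are discarded. A piece of level $j$ is a canonical path with both endpoints in $T_j$. Let $k_j(Q)$ be the total number of arcs in the pieces of level $j$.

▶ **Lemma 12.** *With probability at least $7/8$, every canonical path $Q$ for $w$ satisfies*

$$q_jk_j(Q)=O\big((j+1)n\big)\ \text{ for all }j,\qquad\text{and}\qquad\sum_{j=0}^Lq_jk_j(Q)=O(nL).$$

**Proof.** Clearly $k_0\le n$. For $j\ge1$, let $g_j$ be the number of vertices of $Q$ before its first vertex in $T_{j-1}$, counting all vertices if there is none. Define $g_j'$ in the same way from the other end. Then $k_j\le g_j+g'_j$.

A nonempty intersection of a canonical path with a set $B\subseteq V$ is determined by its first and last vertices in $B$. There are thus at most $|B|^2+1$ possible intersections. Since $26<2^5$, the vertex sets of canonical paths have VC dimension at most $4$. Apply Fact 6 with $N=q_{j-1}$ and $\beta=2^{-j}/16$ for each $j\ge1$. With probability at least $15/16$, every canonical path avoiding $T_{j-1}$ has $O(jn/q_j)$ vertices, for all $j$. This proves the first bound.

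For the second, fix $Q$. Define $\hat g_j\ge g_j$ using only the samples $u_i$ with $2^{j-2}<i\le2^{j-1}$. These blocks are disjoint, and the $j$-th contains at least $q_j/4$ samples. So the $\hat g_j$ are independent, and $\Pr[\hat g_j\ge y]\le e^{-yq_j/(4n)}$ for $y\ge0$. It follows that

$$\mathbb E\exp\Big(\sum_{j=1}^L\frac{q_j\hat g_j}{8n}\Big)\le2^L.$$

As $n\le2^L$, we get $\sum_jq_j\hat g_j=O(nL)$ except with probability $1/(32n^2)$. A union bound over both ends of at most $n^2$ paths costs another $1/16$. ◀

▶ **Lemma 13 (Accuracy).** *There is an absolute constant $C_0$ such that, on every input, Algorithm 2 has $\operatorname{err}(\tilde w,w)\le C_0nb$ with probability at least $1/2$.*

**Proof.** Put $c_e=w_e+2\lambda_{j(e)}$ and $S=\sum_{e\in E}(|Z_e|-\lambda_{j(e)})_+$. Every path $P$ satisfies

$$w(P)-S\le\tilde w(P)\le c(P)+S. \tag{5}$$

Conditionally on the levels, and using $b_j\le bq_j$,

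$$\mathbb ES\le\sum_jnq_j\,b_je^{-\lambda_j/b_j}\le nb\sum_jq_j^2(16q_j)^{-8}\le nb .$$

So $S\le8nb$ with probability at least $7/8$. Assume this event, the event of Lemma 12, and the event of Lemma 11 at every level $j<L$. The total failure probability is at most $\frac18+\frac18+\sum_j\frac1{16q_j}\le\frac38$.

Let $Q$ be the canonical $s$–$t$ path for $w$. Replace each piece of level $j$ by a path in $H_j$ satisfying (4). At level $L$ the piece itself will do. Edges of $H_j$ have $\lambda_{j(e)}\le\lambda_j$, and there are at most two pieces per level. The resulting walk shows that

$$d_c(s,t)\le d_w(s,t)+12\sum_j\lambda_j\big(k_j(Q)+2n/q_j\big).$$

We have $\lambda_j\le8bq_j(j+4)\big((j+6)^{-4}+L^{-2}\big)$. The last sum is therefore at most

$$8b\sum_j\frac{j+4}{(j+6)^4}\,(q_jk_j+2n)\;+\;\frac{8b(L+4)}{L^2}\sum_j(q_jk_j+2n).$$

By the two bounds of Lemma 12, each of these terms is $O(nb)$.

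Now let $P$ be any $\tilde w$-shortest $s$–$t$ path. Applying (5) to $P$ and to a $c$-shortest path gives

$$d_w(s,t)-S\le w(P)-S\le d_{\tilde w}(s,t)\le d_c(s,t)+S\le d_w(s,t)+O(nb).$$

This bounds both parts of the error. ◀

▶ **Lemma 14 (Privacy).** *There is an absolute constant $C_1$ such that, for every $0<\delta\le1/16$, Algorithm 2 is*

1. *$C_1/b$-DP under the $\ell_1$ relation;*
2. *$C_1L^3/b$-DP under the vertex relation;*
3. *$(\eta,\delta/6)$-DP under the vertex relation, if $\eta:=C_1(\ln\ln(1/\delta))^5/b\le1$;*
4. *$(\eta,\delta/6)$-DP under the $\ell_\infty$ relation, if $\delta\ge e^{-n}$ and $\eta:=C_1\sqrt{n\ln(1/\delta)}/b\le1$.*

**Proof.** The hubs are independent of $w$, so fix them. Regard the algorithm as first releasing all $H_j$, and then releasing the values $w_e+Z_e$ one level at a time. We add up the costs by basic composition. Let $z=w'-w$.

*Item 1.* By Lemma 8 and Fact 5, level $j$ costs at most $3/b_j\le3(j+6)^42^{-j}/b$. The sum is $O(1/b)$.

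*Item 2.* For vertex neighbors, the degree bound gives $\sum_{e\in H_j}|z_e|\le2q_j$. So level $j$ costs at most

$$\frac{4q_j+1+2q_j}{b_j}\le\frac{7\min\{(j+6)^4,L^2\}}{b}. \tag{6}$$

The sum is $O(L^3/b)$.

For the remaining items put $\delta_j=\delta/(60\cdot2^j)$. Then $\sum_j5\delta_j\le\delta/6$ and $\ln(1/\delta_j)\le3(j+1)\ln(1/\delta)$.

*Item 3.* Let $J=\lceil\log_2\ln(1/\delta)\rceil$. By (6), the levels below $J$ cost $O(J^5/b)$ in total. For $j\ge J$, put $N_j=3(j+1)q_j\ge\max\{2q_j,\ln(1/\delta_j)\}$ and

$$\eta_j=\frac{6\sqrt{N_j\ln(1/\delta_j)}}{b_j}\le\frac{18(j+6)^5\,2^{-(j-J)/2}}{b}.$$

These numbers sum to $O(J^5/b)$. In particular each is at most one if $C_1$ is large enough.

On every arc, split $z_{uv}$ into a part of magnitude at most $r_u$ and a part of magnitude at most $r_v$. Applying Lemma 9 to the two changes in turn shows that the selections at level $j$ are $(2\eta_j,(1+e)\delta_j)$-close. Also $|z_e|\le1$, so $\sum_{e\in H_j}z_e^2\le2q_j$. By Fact 5 the noisy weights of level $j$ are $(\eta_j,\delta_j)$-close. The level thus costs at most $(3\eta_j,5\delta_j)$, and summing proves the item.

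*Item 4.* Put $N_j=3(j+1)nq_j$. This is at least $\ln(1/\delta_j)$ because $\delta\ge e^{-n}$. Apply Lemma 9 with $r\equiv1$, and Fact 5 with $\sum_{e\in H_j}z_e^2\le nq_j$. Level $j$ costs $(2\eta_j,2\delta_j)$, where now

$$\eta_j=\frac{6\sqrt{N_j\ln(1/\delta_j)}}{b_j}\le\frac{18(j+6)^5\,2^{-j/2}\sqrt{n\ln(1/\delta)}}{b}.$$

The sum is $O(\sqrt{n\ln(1/\delta)}/b)$, and again each $\eta_j\le1$ if $C_1$ is large enough. ◀

**Amplification.** Given $\gamma>0$, repeat Algorithm 2 with fresh randomness until a candidate is accepted. Accept $\tilde w$ with probability

$$\varphi_w(\tilde w)=\exp\big(-\gamma\,(\operatorname{err}(\tilde w,w)-C_0nb)_+\big).$$

Release the accepted candidate, but not the number of attempts.

▶ **Lemma 15.** *This procedure takes expected polynomial time. For every $y\ge0$, its error exceeds $C_0nb+y$ with probability at most $2e^{-\gamma y}$. If Algorithm 2 is $(\eta,\delta')$-DP, the procedure is $(2(\eta+\gamma\Gamma),6\delta')$-DP. Here $\Gamma=4$ for the $\ell_1$ and vertex relations, and $\Gamma=2n$ for the $\ell_\infty$ relation.*

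**Proof.** Since $\tilde w>0$, the arcs on $\tilde w$-shortest paths from a fixed source form an acyclic graph. The largest true weight of such a path to each target, and hence the error, can be computed in polynomial time.

Let $\nu_w(B)=\mathbb E_w[\mathbf 1_B\,\varphi_w]$, and let $p_w$ be its total mass. The output has law $\nu_w/p_w$. Lemma 13 gives $p_w\ge1/2$, which proves the time and error bounds.

For fixed $\tilde w$, the error changes by at most $\Gamma$ between neighbors, because path weights and distances change by at most $\Gamma/2$. Put $\theta=\eta+\gamma\Gamma$. The privacy of Algorithm 2, applied to the $[0,1]$-valued function $\mathbf 1_B\varphi_w$, gives

$$\nu_w(B)\le e^\eta\,\mathbb E_{w'}[\mathbf 1_B\,\varphi_w]+\delta'\le e^\theta\nu_{w'}(B)+\delta'.$$

By symmetry $p_{w'}/p_w\le\min\{2,e^\theta+2\delta'\}$. Considering the cases $e^\theta\ge2$ and $e^\theta<2$ yields $e^\theta p_{w'}/p_w\le e^{2\theta}+4\delta'$. Therefore

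$$\frac{\nu_w(B)}{p_w}\le e^{2\theta}\,\frac{\nu_{w'}(B)}{p_{w'}}+6\delta' .$$ ◀

**Proof of Theorem 1.** Use Lemma 15 with $b=2(C_1+4)/\varepsilon$ and $\gamma=1/b$. The three privacy guarantees follow from items 1–3 of Lemma 14. Taking $y=(n+1)b$, the error is $O(n/\varepsilon)$ except with probability $2e^{-(n+1)}\le e^{-n}$. ◀

**Proof of Theorem 3, item 1.** Let $D=\lfloor2\alpha\rfloor+1$, and consider the $2^{n-1}$ weightings of the star with entries in $\{0,D\}$. Their sets of accurate outputs are disjoint. Each weighting is reached from zero in $D$ steps of the vertex relation, all taken at the center. By group privacy, each of these sets has probability at least $e^{-\varepsilon D}/2$ on input zero. Thus $\varepsilon D\ge(n-2)\ln2$. ◀

### B.3 Results for the $\ell_\infty$ Relation

#### B.3.1 Upper bounds

**Proof of Theorem 2.** For item 1, take $b=4C_1\sqrt{n\ln(1/\delta)}/\varepsilon$ and $\gamma=\varepsilon/(8n)$. Lemmas 14 and 15 give $(\varepsilon,\delta)$-DP. With $y=(\sqrt n+1)/\gamma$, the error is at most

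$$C_0nb+y=O\big(n^{3/2}\sqrt{\log(1/\delta)}/\varepsilon\big)$$

except with probability $e^{-\sqrt n}$.

For item 2, divide the segment between two $\ell_\infty$ neighbors into $n$ equal steps. Each step satisfies the vertex relation with $r\equiv1/n$. Apply Theorem 1 with parameter $\varepsilon/(Cn\ln^3n)$ and use group privacy. ◀

#### B.3.2 A tracing lower bound

The argument follows the tracing method [5, 11], with group privacy supplying the dependence on $\delta$ as in [21].

**Proof of Theorem 3, item 2.** Let $k=\lfloor(n-1)/3\rfloor$. Take vertices $s=v_0,\dots,v_k=t$, and join $v_{i-1}$ to $v_i$ by two disjoint routes of two edges each, labeled $+$ and $-$. Any remaining vertices are isolated.

Given $u\in\mathbb R^k$, put weight $(-u_i)_+$ on the first edge of the $i$-th route $+$, and weight $(u_i)_+$ on the first edge of the $i$-th route $-$. All other weights are zero, so $d(s,t)=0$. An $s$–$t$ path corresponds to a vector $\sigma\in\{\pm1\}^k$ and has weight $\sum_{i:\sigma_iu_i<0}|u_i|$.

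Set

$$\Lambda=\min\{k/1024,\ \tfrac12\ln(\varepsilon/\delta)\}\ge4,\qquad g=\lfloor\Lambda/\varepsilon\rfloor,\qquad R=g\sqrt{k/(1024\Lambda)}\ge g .$$

Then $kR/32=\Omega(k^{3/2}\sqrt\Lambda/\varepsilon)$, which is the claimed bound. Assume for a contradiction that $\alpha\le kR/32$.

Draw $y\sim\mathcal N(0,R^2I_k)$ and, independently, a uniform $\zeta\in\{\pm1\}^k$. Put $u=y+g\zeta$. Let $\mathcal E$ be the event that the output satisfies $\langle\sigma,\zeta\rangle\ge kg/(16R)$.

*The event is unlikely.* On input $y$ the output is independent of $\zeta$. Hoeffding's inequality bounds the probability of $\mathcal E$ by $\exp(-kg^2/(512R^2))=e^{-2\Lambda}$. The weights for $u$ and $y$ are at $\ell_\infty$ distance at most $g$. By group privacy, on input $u$,

$$\Pr[\mathcal E]\le e^\Lambda\big(e^{-2\Lambda}+\delta/\varepsilon\big)\le2e^{-\Lambda}<0.04 .$$

*The event is likely.* The $u_i$ are independent and satisfy $\Pr[|u_i|\ge R]\ge\Pr[|y_i|\ge R]>0.31$. With probability at least $0.9$, at least $k/4$ of them have magnitude at least $R$. With probability at least $0.4$, this holds and the output on input $u$ has weight at most $kR/32$.

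Fix such $u$ and $\sigma$. Conditionally on them, the $\zeta_i$ are independent with means $\tanh(gu_i/R^2)$. We have $\tanh x\ge3x/4$ on $[0,1]$ and $|\tanh x|\le|x|$ everywhere, so

$$\mathbb E[\langle\sigma,\zeta\rangle\mid u,\sigma]\ge\frac k4\cdot\frac{3g}{4R}-\frac{2g}{R^2}\cdot\frac{kR}{32}=\frac{kg}{8R}.$$

By Hoeffding's inequality, $\mathcal E$ has conditional probability at least $1-e^{-2\Lambda}$. Hence $\Pr[\mathcal E]>0.39$ on input $u$, a contradiction. ◀

## Previous Work

The model and the use of uniform noise are due to Sealfon [20]. Our vertex relation is an analogue for weights of node privacy [17], which additionally hides the topology.

**Shortest paths.** The closest work is [1]. According to [22, Section 1.3], Aamand, Pagh and Retschmeier also prove error $O(n/\varepsilon)$ for the paths themselves under the $\ell_1$ relation, by truncating noisy weights at $1/\varepsilon$. We borrow the use of a positive minimum length. Lemma 10 serves a similar purpose, with a bound that depends on the number of arcs.

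For the $\ell_\infty$ relation, [1, Table 2] lists a lower bound of $\Omega(n/\varepsilon)$ and upper bounds of $\tilde O(n^2/\varepsilon)$. The pure upper bound there is for a single source and has no known efficient implementation.

**Distance tables.** Chen et al. [6] and Fan, Li and Li [12] obtained the first sublinear errors on general graphs, using random hubs. Fan, Liu and Zou [13] reached $n^{1/3+o(1)}/\varepsilon$ under approximate privacy for single-edge changes. For undirected graphs and $\ell_1$ neighbors, Tofighi Mohammadi and Ebrahimi [22] obtain $\tilde O(\sqrt n/\varepsilon)$ under pure privacy and $\tilde O(n^{1/3}/\varepsilon)$ under approximate privacy. Bodwin et al. [3] prove a lower bound of $\tilde\Omega(n^{1/4})$.

Through group privacy, the pure bound of [22] gives $\tilde O(n^{3/2}/\varepsilon)$ under the vertex relation, for distances only. Theorem 1 gives $\tilde O(n/\varepsilon)$ together with the routes, and Theorem 3 rules out a sublinear pure bound for this relation.

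**Spanning trees and matchings.** Lower bounds for these problems appear in [1, 15, 16]. Pagh, Retschmeier, Wu and Zhang [19] showed for spanning trees that a solution computed from hidden noisy weights can be much more private than those weights. Algorithm 1 follows that idea, which has a counterpart in one-shot top-$k$ selection [9].

**Other tools.** Lemma 7 adapts the proof of the sparse vector technique [10], with the vertex noise playing the role of the noisy threshold. Charging only for selected items, as Lemma 9 does, is also the theme of [7]. Random hubs for shortest paths go back to [23], and sparse subgraphs preserving long or selected paths to [4, 8]. The bounded VC dimension of unique shortest paths is used in [2]. Lemma 15 is a form of private selection in the sense of Liu and Talwar [18].
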